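# An inertial scheme for bi-level variational inequalities and fixed point problems beyond contractive viscosity mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Ω be the set of common solutions of a pseudomonotone variational inequality and a demimetric fixed point problem in a Hilbert space, under the usual Lipschitz, weak continuity and demiclosedness assumptions. Godwin, Mewomo, Araka, Okeke and Ezeamama approximate the solution of $x=P_\Omega f(x)$ when $f$ is a contraction with constant below 1/2. We modify the last step of their scheme and allow any continuous $f$ for which $I-f$ is pseudomonotone and satisfies a qualitative rotundity condition away from its zeros. The iterates converge strongly whenever a solution exists, with no error bound or constraint qualification. Conversely, let the dimension be at least three, and let $I-f$ be monotone, or pseudomonotone and locally Lipschitz, or strictly pseudomonotone. If the rotundity condition fails, then no deterministic method that accesses the fixed point mapping through its values converges strongly to a solution on all solvable instances.

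**Keywords.** Bi-level variational inequality; Demimetric mapping; Inertial scheme; Resisting oracle; Viscosity approximation.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $A,T:H\to H$, put
$$VI(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\},\qquad \Omega=VI(C,A)\cap Fix(T).$$
Given $f:H\to H$, we write $F=I-f$ and study the bi-level problem
$$\text{find } x^*\in S:=VI(\Omega,F),\quad\text{that is,}\quad x^*=P_\Omega f(x^*).\tag{1.1}$$

A mapping Φ is *monotone* if $\langle\Phi x-\Phi y,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle\Phi y,x-y\rangle\ge0$ implies $\langle\Phi x,x-y\rangle\ge0$, and *strictly pseudomonotone* if the last inequality is strict for $x\neq y$. Following Takahashi [2], $T$ is *ρ-demimetric*, with $\rho<1$, if $Fix(T)\neq\emptyset$ and
$$\langle x-q,x-Tx\rangle\ge\tfrac{1-\rho}{2}\|x-Tx\|^2\qquad(x\in H,\ q\in Fix(T)).$$

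Godwin et al. [1, Theorem 4.1] combine inertia with the projection and contraction method of He [3] and Sun [4]. Each of their iterations produces a point $v_n$ and ends with the viscosity step
$$x_{n+1}=\alpha_nf(v_n)+(1-\alpha_n)v_n.\tag{1.2}$$
Their theorem asserts strong convergence to the solution of (1.1) when $f$ is a contraction with constant $L<1/2$.

Wider classes of $f$ have been treated for related problems. Strong convergence is known for all contractions [5], for Meir–Keeler contractions [6], and for strongly monotone Lipschitz $F$ [7, 8, 9]. For merely monotone $F$, the results known to us assume more or conclude less. Yamada and Ogura [10] treat paramonotone $F$ in finite dimensions and show that the distance to the solution set tends to zero. Xu [11] allows nonexpansive $f$ under a Hölder error bound. Qu, Peypouquet and Staudigl [12] obtain strong convergence under a constraint qualification. On the negative side, Zhang et al. [13] prove a finite-time hardness result for zero-respecting methods in simple bi-level optimization.

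We ask for which $f$ problem (1.1) can be solved in norm for *all* lower-level data, by any method. The answer involves the following notion.

**Definition 1.1.** $F$ is *rotund at* $y\in H$ if both of the following hold.

- **(R1)** If $x\ne y$ and $\langle Fy,x-y\rangle\ge0$, then $\langle Fx,x-y\rangle>0$.
- **(R2)** If $p_m\rightharpoonup y$ and $\langle Fp_m,p_m-y\rangle<0$ for all $m$, then $p_m\to y$.

Condition (R2) is a weak pointwise form of Browder's condition $(S)_+$ [14]. It always holds in finite dimensions.

Theorem 4.1 shows that one explicit scheme solves (1.1) whenever $S\neq\emptyset$ and $F$ is continuous, pseudomonotone and rotund away from its zeros. The same scheme handles every nonexpansive $f$ under a Hölder error bound of unknown exponent. Theorem 4.2 shows that, under the hypotheses listed in the abstract, rotundity is also necessary for any deterministic method. These hypotheses cover every nonexpansive $f$ when $\dim H\ge3$. To our knowledge, neither this convergence theorem nor its converse was known.

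Several ingredients are borrowed. The vanishing anchor is Halpern's [15]. Normalized steps are standard for generalized monotone problems [16]. You and Mallada [17] use a trailing auxiliary variable to damp saddle flows. The restart rule is the expanding truncation of Chen and Zhu [18]. The converse uses a resisting oracle in the sense of Nemirovsky and Yudin [19].

Section 2 collects the tools and Section 3 describes the scheme. The two theorems are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

The projection onto a nonempty closed convex set $X$ is characterized by $\langle x-P_Xx,z-P_Xx\rangle\le0$ for all $z\in X$. We call $I-T$ *demiclosed at zero* if $a_k\rightharpoonup a$ and $a_k-Ta_k\to0$ imply $Ta=a$. The fixed point set of a demimetric mapping is closed and convex [2]. A nonexpansive $T$ with a fixed point is 0-demimetric, and $I-T$ is then demiclosed at zero.

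For $\Phi:H\to H$, put $\Phi^\circ x=\Phi x/\|\Phi x\|$ if $\Phi x\neq0$, and $\Phi^\circ x=0$ otherwise.

**Lemma 2.1** ([20, 21]). *Let $\Phi:H\to H$ be continuous and pseudomonotone, and let $X$ be nonempty, closed and convex. Then*
$$VI(X,\Phi)=\{z\in X:\langle\Phi q,q-z\rangle\ge0\ \ \forall q\in X\}.$$
*This set is closed and convex. It is nonempty if $X$ is bounded.*

**Lemma 2.2** (Kirszbraun–Valentine [22]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma is a normalized form of the perturbation argument in [1, Lemma 4.3].

**Lemma 2.3.** *Let $\Phi:H\to H$ be continuous and pseudomonotone. If $a_k\rightharpoonup\bar x$ and $\limsup_k\langle\Phi^\circ a_k,a_k-q\rangle\le0$, then $\langle\Phi q,q-\bar x\rangle\ge0$.*

*Proof.* Put $q_k=q+\max\{0,\langle\Phi^\circ a_k,a_k-q\rangle\}\Phi^\circ a_k$. Then $q_k\to q$ and $\langle\Phi a_k,q_k-a_k\rangle\ge0$. Hence $\langle\Phi q_k,q_k-a_k\rangle\ge0$. Since $\Phi q_k\to\Phi q$ in norm, we may pass to the limit. □

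## 3. The Proposed Scheme and Its Features

We work under the following conditions.

**Assumptions**

- $(S_1)$ $C\subset H$ is nonempty, closed and convex.
- $(S_2)$ $A$ is $L_1$-Lipschitz and pseudomonotone on $H$, and sequentially weakly continuous on $C$.
- $(S_3)$ $T$ is ρ-demimetric, and $I-T$ is demiclosed at zero.
- $(S_4)$ $f$ is continuous, and $F=I-f$ is pseudomonotone on $H$.
- $(S_5)$ $S\ne\emptyset$.
- $(S_6)$ $0<h\le t_n\le1-\rho-h$. The numbers $\alpha_n\in(0,1)$ and $\gamma_n,\varepsilon_n>0$ satisfy
$$\alpha_n\to0,\quad\varepsilon_n\to0,\quad\sum_n\alpha_n\varepsilon_n=\infty,\quad\frac{\gamma_n}{\alpha_n\varepsilon_n}\to0,\quad\frac{\alpha_n^s}{\varepsilon_n}\to0\ \text{ for every }s>0.$$

**Algorithm 3.1.** Choose $x_0,x_1\in H$, $\tau_1,\Lambda_1>0$, $\mu\in(0,1)$ and $\beta\in(0,2)$. Put $u_1=x_1$. For $n\ge1$, proceed as follows.

**Step 1.** Take $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\gamma_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

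**Step 2.** Put
$$y_n=P_C(w_n-\tau_nAw_n),\qquad d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\qquad z_n=w_n-\beta\eta_nd_n,$$
where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise. Set
$$\tau_{n+1}=\min\{\tau_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\},$$
with $\tau_{n+1}=\tau_n$ if $Aw_n=Ay_n$.

**Step 3.** Put $v_n=z_n-t_n(z_n-Tz_n)$.

**Step 4.** Put
$$\begin{aligned}\hat x_{n+1}&=\alpha_n\big(u_n-F^\circ v_n-\varepsilon_n(v_n-x_0)\big)+(1-\alpha_n)v_n,\\ \hat u_{n+1}&=\alpha_nv_n+(1-\alpha_n)u_n.\end{aligned}\tag{3.1}$$

**Step 5.** If $\|\hat x_{n+1}-x_0\|+\|\hat u_{n+1}-x_0\|\le\Lambda_n$, set $(x_{n+1},u_{n+1},\Lambda_{n+1})=(\hat x_{n+1},\hat u_{n+1},\Lambda_n)$. Otherwise *restart*: set $(x_{n+1},u_{n+1},\Lambda_{n+1})=(x_0,x_0,2\Lambda_n)$.

**Remark 3.1.**

(a) Steps 1–3 come from [1]. An iteration still uses one projection, two values of $A$, one value of $T$ and one value of $f$. There is no line search or inner loop.

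(b) No continuity of $T$ is assumed. The mapping $f$ need not be Lipschitz, or even bounded on bounded sets.

(c) One may take $\alpha_n=1/(n+1)$, $\gamma_n=1/(n+1)^2$ and $\varepsilon_n=1/\ln(n+2)$. More generally, suppose as in [1] that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\gamma_n/\alpha_n\to0$. Then an admissible choice is
$$\varepsilon_n=\frac1{1+\ln(1/\alpha_n)}+\sqrt{\gamma_n/\alpha_n}+\frac1{1+\alpha_1+\dots+\alpha_n}.$$

(d) We keep $t_n$ away from $1-\rho$. This value is permitted in [1], but the theorem stated there fails for it (Example 5.5).

## 4. Main Results

By Lemma 2.1, Ω and $S$ are closed and convex. We write
$$x^*=P_Sx_0,\qquad \operatorname{res}(x)=\|x-P_C(x-Ax)\|+\|x-Tx\|,$$
$$D_n=\|w_n-y_n\|^2+\|z_n-w_n\|^2+\|z_n-Tz_n\|^2.$$
The convergence proof uses one further assumption.

$(S_7)$ At least one of the following holds.

- (a) $Fx^*=0$.
- (b) $F$ is rotund at $x^*$.
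- (c) $F$ is monotone, $S=\{x^*\}$, and (R2) holds at $x^*$.
- (d) $f$ is nonexpansive, and on each bounded set $\operatorname{dist}(x,\Omega)\le K\operatorname{res}(x)^\nu$ for some $K>0$ and $\nu\in(0,1]$.

The first lemma contains the standard lower-level estimates; compare [1, Lemmas 4.1–4.3].

**Lemma 4.1.** *Assume $(S_1)$–$(S_6)$. There are $c_1>0$ and $n_0$ such that*
$$\|v_n-q\|^2\le\|w_n-q\|^2-c_1D_n\qquad(q\in\Omega,\ n\ge n_0).\tag{4.1}$$
*Moreover, $\|v_n-w_n\|+\|v_n-z_n\|+\operatorname{res}(z_n)=O(\sqrt{D_n})$. If $D_{n_k}\to0$ and $v_{n_k}\rightharpoonup\bar x$, then $\bar x\in\Omega$.*

*Proof.* The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L_1\}$. Hence $\mu\tau_n/\tau_{n+1}\le\mu':=(1+\mu)/2$ for all $n$ beyond some $n_0$. For these $n$,
$$\langle w_n-y_n,d_n\rangle\ge(1-\mu')\|w_n-y_n\|^2,\qquad\|d_n\|\le(1+\mu')\|w_n-y_n\|.$$
It follows that $\eta_n\ge0$ and $\|z_n-w_n\|\ge\beta\frac{1-\mu'}{1+\mu'}\|w_n-y_n\|$.

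The characterization of $P_C$ gives
$$\tau_n\langle Ay_n,y_n-x\rangle\le\langle d_n,y_n-x\rangle\qquad(x\in C).\tag{4.2}$$
For $x=q\in\Omega$, the left side is nonnegative by Lemma 2.1. Thus $\langle d_n,w_n-q\rangle\ge\eta_n\|d_n\|^2$, and
$$\|z_n-q\|^2\le\|w_n-q\|^2-\tfrac{2-\beta}{\beta}\|z_n-w_n\|^2.$$
The demimetric inequality and $(S_6)$ give $\|v_n-q\|^2\le\|z_n-q\|^2-h^2\|z_n-Tz_n\|^2$. This proves (4.1).

The vector $(w_n-y_n)/\tau_n-Aw_n$ is normal to $C$ at $y_n$, so $y_n=P_C(y_n+(w_n-y_n)/\tau_n-Aw_n)$. Therefore
$$\|y_n-P_C(z_n-Az_n)\|\le\|y_n-z_n\|+\|w_n-y_n\|/\tau_n+L_1\|w_n-z_n\|,$$
and the $O(\sqrt{D_n})$ estimate follows.

Finally, let $D_{n_k}\to0$ and $v_{n_k}\rightharpoonup\bar x$. Then $z_{n_k}\rightharpoonup\bar x$, so $T\bar x=\bar x$. Also $y_{n_k}\rightharpoonup\bar x$, so $\bar x\in C$. If $A\bar x=0$, we are done. Otherwise $\liminf\|Ay_{n_k}\|\ge\|A\bar x\|>0$. Since $d_{n_k}\to0$, (4.2) gives $\limsup\langle A^\circ y_{n_k},y_{n_k}-x\rangle\le0$ for every $x\in C$. Lemmas 2.3 and 2.1 yield $\bar x\in VI(C,A)$. □

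The points $v_n$ need not lie in Ω, so $\langle F^\circ v_n,v_n-x^*\rangle$ may be negative. The next lemma controls this error, though without a rate.

**Lemma 4.2.** *Assume $(S_1)$–$(S_7)$, and let $a_k\rightharpoonup\bar x\in\Omega$. Then*
$$\liminf_k\langle F^\circ a_k,a_k-x^*\rangle\ge0.$$
*If $Fx^*\neq0$ and (c) or (d) holds, then also $\liminf_k\|Fa_k\|>0$.*

*Proof.* If $Fx^*=0$, pseudomonotonicity gives $\langle F^\circ x,x-x^*\rangle\ge0$ for all $x$. So assume $Fx^*\ne0$.

In case (b), there are points $z$ arbitrarily near $x^*$ with $\langle Fz,\bar x-z\rangle>0$. Indeed, if $\bar x=x^*$, take $z=x^*-sFx^*$ with small $s>0$ and use continuity. If $\bar x\neq x^*$, take $z=x^*+s(\bar x-x^*)$ with $0<s<1$ and use (R1). For such $z$ and large $k$ we have $\langle Fz,a_k-z\rangle>0$, and hence $\langle F^\circ a_k,a_k-z\rangle\ge0$. Thus $\langle F^\circ a_k,a_k-x^*\rangle\ge-\|z-x^*\|$ for large $k$, which proves the claim.

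In cases (c) and (d), $F$ is monotone and has no zero in Ω. In case (c), such a zero would belong to $S=\{x^*\}$. In case (d), a zero $q\in\Omega$ would give, by nonexpansiveness of $f$,
$$\tfrac12\|Fx^*\|^2\le\langle Fx^*-Fq,x^*-q\rangle\le0.$$
If $Fa_k\to0$ along a subsequence, monotonicity gives $\langle Fz,z-\bar x\rangle\ge0$ for all $z\in H$. Then $F\bar x=0$ by Lemma 2.1, which is impossible. So $\liminf\|Fa_k\|>0$. It remains to note that
$$\langle Fa_k,a_k-x^*\rangle\ge\langle Fx^*,a_k-x^*\rangle\to\langle Fx^*,\bar x-x^*\rangle\ge0.\qquad\square$$

For $q\in\Omega$, put
$$E_n(q)=\|x_n-q\|^2+\|u_n-q\|^2,\qquad E_n=E_n(x^*).$$
Define $\hat E_n$ in the same way from $\hat x_n$ and $\hat u_n$. Enlarge $n_0$ so that $\alpha_n\le1/2$, $\varepsilon_n\le1$ and $\gamma_n\le\alpha_n$ for $n\ge n_0$. By (3.1),
$$\begin{pmatrix}\hat x_{n+1}-x^*\\ \hat u_{n+1}-x^*\end{pmatrix}=\begin{pmatrix}1-\alpha_n-\alpha_n\varepsilon_n&\alpha_n\\ \alpha_n&1-\alpha_n\end{pmatrix}\begin{pmatrix}v_n-x^*\\ u_n-x^*\end{pmatrix}+\alpha_n\begin{pmatrix}\varepsilon_n(x_0-x^*)-F^\circ v_n\\0\end{pmatrix}.$$
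The matrix is symmetric, with nonnegative entries and row sums at most one, so its norm is at most one. Using (4.1), we obtain
$$\hat E_{n+1}^{1/2}\le E_n^{1/2}+K_0\alpha_n\qquad(n\ge n_0),\qquad K_0=2+\|x_0-x^*\|.\tag{4.3}$$

The *mass* of a set $J$ of indices is $\sum_{n\in J}\alpha_n$. A *σ-block* is a set $\{a,\dots,b-1\}$ whose mass lies in $[\sigma,2\sigma]$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, every sufficiently late tail of the integers splits into consecutive σ-blocks.

**Lemma 4.3.** *Assume $(S_1)$–$(S_7)$, and let $\sigma,\kappa,M>0$. There is $n_1\ge n_0$ with the following property. If $J=\{a,\dots,b-1\}$ is a σ-block without restarts, $a\ge n_1$, $E_a\le M$ and $E_b\ge\kappa$, then*
$$E_b\le E_a-\frac\kappa4\sum_{n\in J}\alpha_n\varepsilon_n.\tag{4.4}$$

*Proof.* Suppose that (4.4) fails for such blocks $J_k=\{a_k,\dots,b_k-1\}$ with $a_k\to\infty$. Then
$$\limsup_k(E_{a_k}-E_{b_k})\le0.\tag{4.5}$$
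By (4.3) and (4.1), the points $x_n,u_n,w_n,z_n,v_n$ are uniformly bounded on these blocks. For $q\in\Omega$, define
$$\Gamma_n(q)=\frac{c_1D_n}{2\alpha_n}+\|v_n-u_n\|^2+\langle F^\circ v_n,v_n-q\rangle+\varepsilon_n\langle v_n-x_0,v_n-q\rangle.$$
For $n\in J_k$, (3.1) reads
$$(x_{n+1},u_{n+1})=(v_n,u_n)-\alpha_n\big(v_n-u_n+F^\circ v_n+\varepsilon_n(v_n-x_0),\ u_n-v_n\big).$$
Expand the squared distance to $(q,q)$, and use (4.1) and $\|w_n-x_n\|\le\gamma_n$. This gives
$$E_{n+1}(q)\le E_n(q)-2\alpha_n\Gamma_n(q)+K_q(\alpha_n^2+\gamma_n)\qquad(n\in J_k),\tag{4.6}$$
where $K_q$ does not depend on $n$ or $k$.

*Step 1. The dissipation on $J_k$ tends to zero.* Summing (4.6) with $q=x^*$ shows that $\sum_{J_k}D_n\le K$ for a constant $K$. Fix $\xi>0$. There are $\delta>0$ and $k_0$ such that
$$k\ge k_0,\quad n\in J_k,\quad D_n\le\delta\quad\Longrightarrow\quad\langle F^\circ v_n,v_n-x^*\rangle\ge-\xi.$$
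Otherwise a weakly convergent subsequence would contradict Lemmas 4.1 and 4.2. At most $K/\delta$ indices of $J_k$ have $D_n>\delta$, so their mass tends to zero. As ξ is arbitrary,
$$\liminf_k\sum_{J_k}\alpha_n\langle F^\circ v_n,v_n-x^*\rangle\ge0.$$
Summing (4.6) again and using (4.5), we get
$$\sum_{J_k}D_n\to0,\qquad\sum_{J_k}\alpha_n\|v_n-u_n\|^2\to0.\tag{4.7}$$

*Step 2. The blocks have a weak limit in $S$.* Put $\bar u_k=u_{a_k}$. By (3.1), (4.7) and the Cauchy–Schwarz inequality,
$$\max_{n\in J_k}\|u_n-\bar u_k\|\le\sum_{J_k}\alpha_n\|v_n-u_n\|\to0.\tag{4.8}$$
Passing to a subsequence, assume that $\bar u_k\rightharpoonup\bar x$ and $\|\bar u_k-x^*\|\to r$.

By (4.8), there are $\delta_k>0$ with $\delta_k\to0$ and $\sum_{J_k}\alpha_n\|v_n-\bar u_k\|\le\delta_k^2$. Let
$$J_k'=\{n\in J_k:\|v_n-\bar u_k\|\le\delta_k\}.$$
The mass of $J_k\setminus J_k'$ is at most $\delta_k$, so $J_k'\neq\emptyset$ for large $k$. By (4.7), (4.8) and Lemma 4.1, the points $x_n,u_n,v_n$ with $n\in J_k'$ lie uniformly within $o(1)$ of $\bar u_k$, and $\bar x\in\Omega$.

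Let $a_k'$ and $b_k'$ be the first and last elements of $J_k'$, and fix $q\in\Omega$. Then $E_{a_k'}(q)-E_{b_k'}(q)\to0$. The set $\{a_k',\dots,b_k'-1\}$ differs from $J_k'$ by a set of mass $o(1)$. Summing (4.6) over it gives
$$\limsup_k\sum_{J_k'}\alpha_n\langle F^\circ v_n,v_n-q\rangle\le0.$$
The mass of $J_k'$ is at least $\sigma-\delta_k$. Hence there are $m_k\in J_k'$ with $\limsup\langle F^\circ v_{m_k},v_{m_k}-q\rangle\le0$. The indices $m_k$ depend on $q$, but in every case $v_{m_k}\rightharpoonup\bar x$. Lemma 2.3 gives $\langle Fq,q-\bar x\rangle\ge0$. Thus $\bar x\in S$ by Lemma 2.1.

Also $E_{b_k'}\to2r^2$, and (4.3) gives $E_{b_k}^{1/2}\le E_{b_k'}^{1/2}+o(1)$. Therefore $r^2\ge\kappa/2$.

*Step 3. For all large $k$,*
$$\Gamma_n(x^*)\ge\tfrac12r^2\varepsilon_n\qquad\text{for every }n\in J_k.\tag{4.9}$$
Suppose that (4.9) fails at indices $n=n_k\in J_k$ along a subsequence. The limits in this step are taken along these indices.

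By (4.7) and Lemmas 4.1 and 4.2, $\liminf\langle F^\circ v_n,v_n-x^*\rangle\ge0$. Since $\limsup\Gamma_n(x^*)\le0$, it follows that $D_n/\alpha_n\to0$ and $v_n-u_n\to0$. By (4.8), $v_n\rightharpoonup\bar x$ and $\|v_n-x^*\|\to r>0$. As $x^*=P_Sx_0$ and $\bar x\in S$,
$$\langle v_n-x_0,v_n-x^*\rangle\to r^2+\langle x^*-x_0,\bar x-x^*\rangle\ge r^2.\tag{4.10}$$
We claim that
$$\liminf\varepsilon_n^{-1}\langle F^\circ v_n,v_n-x^*\rangle\ge0.\tag{4.11}$$

In case (a), every term is nonnegative.

In cases (b) and (c), $S=\{x^*\}$; in case (b) this follows from (R1). Thus $v_n\rightharpoonup x^*$, while no subsequence converges to $x^*$ in norm. By (R2), only finitely many terms in (4.11) are negative.

In case (d), we may assume $Fx^*\neq0$. Lemma 4.1, the error bound and $D_n=o(\alpha_n)$ give $\operatorname{dist}(v_n,\Omega)=O(\alpha_n^{\nu/2})=o(\varepsilon_n)$. Moreover,
$$\langle Fv_n,v_n-x^*\rangle\ge\langle Fx^*,v_n-x^*\rangle\ge-\|Fx^*\|\operatorname{dist}(v_n,\Omega),$$
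and $\liminf\|Fv_n\|>0$ by Lemma 4.2. This proves (4.11).

By (4.10) and (4.11), $\liminf\Gamma_n(x^*)/\varepsilon_n\ge r^2$. This contradiction proves (4.9).

Finally, $\alpha_n^2+\gamma_n=o(\alpha_n\varepsilon_n)$. Hence (4.6) and (4.9) give
$$E_{b_k}\le E_{a_k}-(r^2-o(1))\sum_{J_k}\alpha_n\varepsilon_n.$$
Since $r^2\ge\kappa/2$, (4.4) holds for large $k$, contrary to the choice of $J_k$. □

**Theorem 4.1.** *Assume $(S_1)$–$(S_7)$. Then Algorithm 3.1 restarts only finitely often, and $\{x_n\}$ converges strongly to $x^*=P_Sx_0$, which satisfies $x^*=P_\Omega f(x^*)$. In particular, this holds under $(S_1)$–$(S_6)$ whenever $F$ is rotund at every $y$ with $f(y)\ne y$.*

*Proof.* Suppose that there are infinitely many restarts, so that $\Lambda_n\to\infty$. Put $M=2\|x_0-x^*\|^2+1$, and take $n_1$ from Lemma 4.3 with $\sigma=1$ and $\kappa=M$. Choose $a\ge n_1$ immediately after a restart, with
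$$\Lambda_a>2(\sqrt M+2K_0)+2\|x_0-x^*\|.$$
Then $E_a\le M$. Split $\{a,a+1,\dots\}$ into consecutive 1-blocks. If $E_n\le M$ at the start of a block, then (4.3) excludes a restart within it. Lemma 4.3 then gives $E_n\le M$ at the start of the next block. By induction no further restart occurs, a contradiction.

Thus $\{\Lambda_n\}$ is eventually constant, and $\{E_n\}$ is bounded by Step 5. Fix $\sigma,\kappa>0$. Split a tail without restarts into consecutive σ-blocks $J_k$, with first elements $a_k$. By Lemma 4.3, for all large $k$,
$$E_{a_{k+1}}<\kappa\qquad\text{or}\qquad E_{a_{k+1}}\le E_{a_k}-\frac\kappa4\sum_{J_k}\alpha_n\varepsilon_n.$$
Since $\sum\alpha_n\varepsilon_n=\infty$, the first alternative occurs for arbitrarily large $k$. Once $E_{a_k}<\kappa$, both alternatives give $E_{a_{k+1}}<\kappa$. By (4.3),
$$\limsup_nE_n^{1/2}\le\sqrt\kappa+2K_0\sigma.$$
Letting $\kappa,\sigma\to0$ gives $x_n\to x^*$. Under the hypothesis of the last assertion, either (a) or (b) of $(S_7)$ holds. □

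We turn to the converse. A *deterministic method* may use $H,C,A,\rho$ and $f$ in any way, but it learns about $T$ only through evaluations. At each step it either evaluates $T$ at a point or issues an iterate, and its action is determined by the previous answers. Memory and computation are unrestricted. The method *solves* an instance if it issues an infinite sequence converging in norm to a point of $S$.

**Lemma 4.4.** *Assume $(S_4)$ and let $Fy\ne0$. Suppose that (R2) fails at $y$, or that (R1) fails at $y$ and $F$ is monotone or locally Lipschitz. Then there are a segment $B=[b_0,b_1]$, possibly a point, and a bounded sequence $\{p_m\}$ such that:*

1. *$\langle Fp_m,b-p_m\rangle>0$ for all $m$ and all $b\in B$;*
2. *every weak cluster point of $\{p_m\}$ lies in $B$;*
3. *$\{p_m\}$ does not converge in norm.*

*Proof.* If (R2) fails, take $B=\{y\}$ and a sequence violating (R2).

Suppose that (R1) fails. Then $\langle Fy,d\rangle\ge0\ge\langle Fx,d\rangle$ for some $d=x-y\ne0$. Pseudomonotonicity, applied from both endpoints, gives $\langle Fz,d\rangle=0$ on the open segment between $y$ and $x$. Choose $\bar z$ in this segment with $e:=F\bar z\neq0$. Rescale $d$ so that
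$$\langle F(\bar z+td),d\rangle=0\qquad(|t|\le1).$$
Put $p(t,s)=\bar z+td-se$. There are $\delta\in(0,1/2]$ and $K>0$ such that, for $|t|\le\delta$ and $0<s\le\delta$,
$$\langle Fp(t,s),e\rangle\ge\tfrac12\|e\|^2,\qquad|\langle Fp(t,s),d\rangle|\le Ks.$$
The first inequality follows from continuity. The second is immediate if $F$ is locally Lipschitz. If $F$ is monotone, comparing $p=p(t,s)$ with $\bar z\pm d$ gives
$$(\pm1-t)\langle Fp,d\rangle\le s\langle F(\bar z\pm d)-Fp,e\rangle.$$
The second inequality follows, because $|\pm1-t|\ge1/2$ and $F$ is bounded on compact sets.

Take $\ell\in(0,\delta]$ with $2K\ell<\|e\|^2/2$. Set $B=[\bar z-\ell d,\bar z+\ell d]$ and $p_m=p((-1)^m\ell,\delta/m)$. For $b\in B$,
$$\langle Fp_m,b-p_m\rangle\ge\frac\delta m\Big(\tfrac12\|e\|^2-2K\ell\Big)>0.$$
The even and odd subsequences converge to the two distinct endpoints of $B$. □

**Lemma 4.5.** *Assume $(S_4)$ and $\dim H\ge3$. Suppose that $B$ and $\{p_m\}$ are as in the conclusion of Lemma 4.4. Then no deterministic method solves all instances in which $C=H$, $A=0$, and $T$ is nonexpansive with a nonempty bounded fixed point set.*

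*Proof.* Suppose that such a method exists. Fix an open ball $\mathbb B$ containing $B$ and every $p_m$. Since $\{p_m\}$ is not Cauchy, there is $c>0$ such that every $p\in H$ satisfies $\|p_m-p\|>c$ for infinitely many $m$. Put
$$\Delta(p)=\operatorname{conv}\{b_0,b_1,p\},\qquad U=\{p:\langle Fp,b_i-p\rangle>0\text{ for }i=0,1\}.$$
The set $U$ is open and contains every $p_m$. If $p\in U$, then $\langle Fp,z-p\rangle>0$ for all $z\in\Delta(p)\setminus\{p\}$. By Lemma 2.1,
$$VI(\Delta(p),F)=\{p\}\qquad(p\in U).\tag{4.12}$$

We construct the answers to the method's queries. A query $q\in B$ is answered by $q$, and a repeated query receives its earlier answer. Every other query $q_i$ is recorded together with its answer $s_i$.

Let $p\in\mathbb B$ and $\lambda\in[0,1)$. Call a finite record *$(p,\lambda)$-regular* if the points
$$s_i'=\frac{s_i-\lambda P_{\Delta(p)}q_i}{1-\lambda}$$
lie in $\mathbb B$ and satisfy
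$$\|s_i'-s_j'\|<\|q_i-q_j\|\quad(i\ne j),\qquad\|s_i'-z\|<\|q_i-z\|\quad(z\in\{b_0,b_1,p\}).\tag{4.13}$$
We need three facts.

**(F1)** *For a fixed record, regularity is an open condition on $(p,\lambda)\in\mathbb B\times[0,1)$.* Indeed, $P_{\Delta(p)}q$ is continuous in $p$, by compactness of the barycentric coordinates and uniqueness of nearest points.

**(F2)** *A $(p,\lambda)$-regular record is $(p,0)$-regular.* Indeed, $s_i=(1-\lambda)s_i'+\lambda P_{\Delta(p)}q_i$, and $P_{\Delta(p)}$ is nonexpansive, fixes $b_0,b_1,p$, and takes values in $\mathbb B$.

**(F3)** *A new query $q\notin\Delta(p)$ can be answered so that a $(p,\lambda)$-regular record remains so.*

To prove (F3), we adapt the classical proof of Kirszbraun's theorem. Add the pairs $(b_0,b_0)$, $(b_1,b_1)$, $(p,p)$ to the list of pairs $(q_j,s_j')$. Let $s'$ minimize the strongly convex function
$$\varphi(s)=\max_j\big(\|s-s_j'\|^2-\|q-q_j\|^2\big).$$
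By optimality, $s'=\sum_j\pi_js_j'$ for a probability vector π carried by the indices attaining the maximum. Hence $s'\in\mathbb B$, and
$$\varphi(s')=\frac12\sum_{i,j}\pi_i\pi_j\big(\|s_i'-s_j'\|^2-\|q_i-q_j\|^2\big)-\Big\|q-\sum_j\pi_jq_j\Big\|^2.$$
By (4.13), the double sum is nonpositive. It vanishes only if π is carried by a single recorded pair or by the three added pairs. In those cases $\sum\pi_jq_j$ is an earlier query or a point of $\Delta(p)$, so it differs from $q$. Thus $\varphi(s')<0$, and we answer $(1-\lambda)s'+\lambda P_{\Delta(p)}q$.

*The stages.* Stage $k$ begins with a term $p^k$ of $\{p_m\}$ and a $(p^k,0)$-regular record. Initially $p^1=p_1$ and the record is empty. By (F1), choose $\lambda\in(0,1)$ for which the record is $(p^k,\lambda)$-regular. This λ stays fixed during the stage. Choose $r\in(0,c/8]$ so that the closed ball of radius $r$ about $p^k$ lies in $U\cap\mathbb B$. Set $p=p^k$ and continue running the method.

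Let $q\notin B$ be the $j$th new query of the stage. If $q\in\Delta(p)$, then $p$ lies in the affine hull of $\{b_0,b_1,q\}$. This hull has empty interior, because $\dim H\ge3$. By (F1), we can therefore move $p$ by less than $2^{-j}r$ so that $q\notin\Delta(p)$ and the record stays $(p,\lambda)$-regular. We then answer by (F3). The stage ends when the method issues an iterate within $c/4$ of $p^k$.

*Every stage ends.* Otherwise the successive points $p$ converge to some $p^\infty\in U$ with $\|p^\infty-p^k\|\le c/8$. For $p=p^\infty$, all recorded pairs satisfy (4.13) with non-strict inequalities. By Lemma 2.2, there is a nonexpansive $T'$ that maps each $q_i$ to $s_i'$ and fixes $b_0,b_1,p^\infty$. It then fixes all of $\Delta(p^\infty)$. Put
$$T=(1-\lambda)T'+\lambda P_{\Delta(p^\infty)}.$$
This mapping is nonexpansive and reproduces every answer given since the start of the run. If $Tx=x$ and $z=P_{\Delta(p^\infty)}x$, then
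$$\|x-z\|=(1-\lambda)\|T'x-T'z\|\le(1-\lambda)\|x-z\|.$$
Hence $Fix(T)=\Delta(p^\infty)$. By (4.12), the method must issue iterates converging to $p^\infty$. So the stage ends, a contradiction.

*Passing to the next stage.* When a stage ends, the record is finite. The set
$$W=\{z:\|s_i-z\|<\|q_i-z\|\text{ for all }i\}$$
is a finite intersection of open half-spaces, so it is convex and weakly open. By (F2), it contains $B$. Property 2 of Lemma 4.4 gives $p_m\in W$ for all large $m$. Choose $p^{k+1}$ among these terms with $\|p^{k+1}-p^k\|>c$. The record is then $(p^{k+1},0)$-regular.

*The final instance.* By (F2), the pairs recorded in all stages, together with $(b_0,b_0)$ and $(b_1,b_1)$, define a nonexpansive mapping into $\mathbb B$. Extend it by Lemma 2.2, and compose the extension with the projection onto $\overline{\mathbb B}$. The resulting $T$ is nonexpansive, satisfies $B\subset Fix(T)\subset\overline{\mathbb B}$, and reproduces every answer. On this instance, the iterates ending two consecutive stages are more than $c/2$ apart. So the issued sequence does not converge, a contradiction. □

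**Theorem 4.2.** *Let $\dim H\ge3$, and let $f:H\to H$ be continuous. Suppose that $F=I-f$ is monotone, or pseudomonotone and locally Lipschitz, or strictly pseudomonotone. The following are equivalent.*

1. *$F$ is rotund at every $y$ with $f(y)\ne y$.*
2. *Algorithm 3.1, with any parameters satisfying $(S_6)$, solves every instance satisfying $(S_1)$–$(S_3)$ and $(S_5)$.*
3. *Some deterministic method solves every instance in which $C=H$, $A=0$, and $T$ is nonexpansive with a nonempty bounded fixed point set.*

*Proof.* Theorem 4.1 gives 1 ⇒ 2. The instances in statement 3 satisfy $(S_1)$–$(S_3)$ with $\rho=0$, and they satisfy $(S_5)$ by Lemma 2.1. Hence 2 ⇒ 3.

Suppose that statement 1 fails at $y$. If (R1) fails there, then $F$ is not strictly pseudomonotone, so it is monotone or locally Lipschitz. Thus Lemma 4.4 applies in every case, and Lemma 4.5 shows that statement 3 fails. □

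**Remark 4.1.** Distinct points $x,y$ both belong to $VI([x,y],F)$ exactly when $\langle Fy,x-y\rangle\ge0\ge\langle Fx,x-y\rangle$. So if $P_Xf$ has at most one fixed point for every segment $X$, then $F$ is strictly pseudomonotone. For $\dim H\ge3$, Theorem 4.2 therefore applies to every continuous $f$ for which (1.1) never has more than one solution.

## 5. Examples

The examples in this section are analytic. They show the reach of Theorem 4.1 and the limits set by Theorem 4.2.

**Example 5.1.** Let $F$ be continuous, and suppose that for every $y$ and every $\delta>0$,
$$\inf\{\langle Fx-Fy,x-y\rangle:\|x-y\|\ge\delta\}>0.$$
Then (R1) is immediate. For a sequence as in (R2),
$$\langle Fp_m-Fy,p_m-y\rangle<-\langle Fy,p_m-y\rangle\to0,$$
so $p_m\to y$. Thus $F$ is rotund everywhere.

This covers every contraction $f$ and every continuous strongly monotone $F$. It also covers Meir–Keeler contractions: by [6], for each $\delta>0$ they satisfy $\|fx-fy\|\le L_\delta\|x-y\|$ with some $L_\delta<1$ whenever $\|x-y\|\ge\delta$. Pseudomonotonicity and rotundity are preserved when $F$ is multiplied by any positive continuous function.

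**Example 5.2.** Let $\|e\|=1$ and $f(x)=(1+\langle x,e\rangle)e$. This mapping is nonexpansive and has no fixed point. With $Q$ the orthogonal projection onto $e^\perp$, we have $Fx=Qx-e$, which is not strictly monotone. For $d=x-y$,
$$\langle Fx,d\rangle=\langle Fy,d\rangle+\|Qd\|^2.$$
If $d\neq0$ and $Qd=0$, then $\langle Fy,d\rangle=-\langle e,d\rangle\ne0$. Hence (R1) holds. In (R2), the identity gives $Q(p_m-y)\to0$, and weak convergence gives $\langle p_m-y,e\rangle\to0$. So Theorem 4.1 applies whenever $S\ne\emptyset$, without any error bound.

**Example 5.3.** Let $H$ be finite dimensional and let $F$ be continuous and monotone. By $(S_7)$(c), uniqueness of the solution is enough for convergence. Step (1.2) does not have this property. Take $H=C=\mathbb R^2$, $A=0$, $T=I$ and $\theta_n=0$, and let $F$ be the rotation through $\pi/2$. Then $S=\{0\}$, but (1.2) gives $\|x_{n+1}\|^2=(1+\alpha_n^2)\|x_n\|^2$.

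**Example 5.4.** If $\dim H\ge3$ and $f(x)=x+e$ with $e\neq0$, then (R1) fails. So no deterministic method solves all instances in statement 3 of Theorem 4.2, even in $\mathbb R^3$.

Uniqueness does not remove the obstruction in infinite dimensions. On $\ell^2$, with standard basis $\{e_j\}$, define the linear mapping $f$ by $fe_j=(1-1/j)e_j$. Then $\|fx-fy\|<\|x-y\|$ for $x\ne y$, so (1.1) has at most one solution. Put $y=e_1$ and $p_m=(1-m^{-1/2})e_1+e_m$ for $m\ge5$. Then $Fy\ne0$, $p_m\rightharpoonup y$, $\|p_m-y\|\ge1$, and
$$\langle Fp_m,p_m-y\rangle=2/m-m^{-1/2}<0.$$
Thus (R2) fails, and again no deterministic method solves all those instances.

**Example 5.5.** The value $t_n=1-\rho$ must be excluded from [1, Theorem 4.1]. Take $H=C=\mathbb R$, $A=0$, $T=-I$, $\rho=0$, $t_n=1$, $f\equiv1$, $\theta_n=0$ and $\alpha_n=(2+(-1)^n)/(4n)$. Then $\Omega=\{0\}$, and (1.2) becomes $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$. Hence
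$$(-1)^nx_{n+1}-(-1)^{n-1}x_n=(-1)^n\alpha_n(1+x_n).$$
Suppose that $x_n\to0$, and sum over $n\le m$. The left side stays bounded, while the right side equals $(\frac14+o(1))\ln m$. So $x_n\not\to0$.

## 6. Conclusion

Replacing the viscosity step (1.2) by (3.1), together with a restart rule, extends the convergence theorem of [1] from contractions with constant below 1/2 to all continuous $f$ for which $I-f$ is pseudomonotone and rotund away from its zeros, provided a solution exists. The number of projections and operator evaluations per iteration is unchanged. In dimension at least three, and within the three classes of Theorem 4.2, no deterministic method solves all solvable instances for any further $f$. The converse does not address randomized methods or dimensions one and two.

## References

[1] E.C. Godwin, O.T. Mewomo, N.N. Araka, G.A. Okeke, G.C. Ezeamama, An inertial scheme for solving bi-level variational inequalities and the fixed point problem with pseudomonotone and ρ-demimetric mappings, Appl. Set-Valued Anal. Optim. 4 (2022), 251–267.

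[2] W. Takahashi, The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal. 24 (2017), 1015–1028.

[3] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[4] D.F. Sun, A class of iterative methods for solving nonlinear projection equations, J. Optim. Theory Appl. 91 (1996), 123–140.

[5] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[6] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[7] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001, 473–504.

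[8] P.-E. Maingé, A hybrid extragradient-viscosity method for monotone operators and fixed point problems, SIAM J. Control Optim. 47 (2008), 1499–1515.

[9] B. Tan, L. Liu, X. Qin, Self adaptive inertial extragradient algorithms for solving bilevel pseudomonotone variational inequality problems, Japan J. Indust. Appl. Math. 38 (2021), 519–543.

[10] I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim. 25 (2004), 619–655.

[11] H.K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, Taiwanese J. Math. 14 (2010), 463–478.

[12] S. Qu, J. Peypouquet, M. Staudigl, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495 (2026).

[13] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, Adv. Neural Inf. Process. Syst. 37 (2024).

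[14] F.E. Browder, Fixed point theory and nonlinear problems, Bull. Amer. Math. Soc. 9 (1983), 1–39.

[15] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[16] I.V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, 2001.

[17] P. You, E. Mallada, Saddle flow dynamics: observable certificates and separable regularization, Proc. American Control Conference, 2021.

[18] H.F. Chen, Y.M. Zhu, Stochastic approximation procedures with randomly varying truncations, Sci. Sinica Ser. A 29 (1986), 914–926.

[19] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[20] R.W. Cottle, J.C. Yao, Pseudo-monotone complementarity problems in Hilbert space, J. Optim. Theory Appl. 75 (1992), 281–295.

[21] J.C. Yao, Variational inequalities with generalized monotone operators, Math. Oper. Res. 19 (1994), 691–705.

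[22] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83–93.
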